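# Safe Linear Bandits with Active Nonlinear Constraints and Local Feedback: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent must stay safe at every step, its best action often sits exactly at the safety limit. We study this situation in stochastic linear bandits with local feedback, where each of $M$ balls of radius $\delta_f$ in $\mathbb R^d$ carries an unknown $\zeta$-smooth, possibly nonconvex constraint. The existing guarantee for this model assumes that the constraint is inactive at the optimum. We remove that assumption and show that the minimax regret is governed by one number $\rho$: the length of the constraint gradient at the known safe action, orthogonal to the reward direction, in units of $\zeta\delta_f$. The regret is linear for $\rho<1$, is $\tilde\Theta(M^{2/(d+2)}T^{d/(d+2)})$ for $1<\rho<2$, and is $\tilde\Theta(d\sqrt{MT})$ for $\rho\ge2$. Both thresholds are exact in the worst case over the Lipschitz constant and the initial safety margin. In the last regime, a polynomial-time algorithm attains the optimal rate in $d$, $M$ and $T$ against the global optimum, with no violations.

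## 1. Introduction

In a safe stochastic linear bandit (SLB), an agent maximizes an unknown linear reward, and every action it plays must satisfy an unknown constraint (Amani et al., 2019; Moradipari et al., 2021). The paper *Stochastic Linear Bandits with Unknown Safety Constraints and Local Feedback*, cited below as [LF], lets different constraints govern different regions. Each constraint is observed only in its own region. For affine constraints, [LF] obtains regret $\tilde O(d\sqrt{MT})$.

**Active Nonlinear Constraints:** For smooth constraints on balls, [LF] obtains $\tilde O(\sqrt T)$ regret by assuming that the optimal action has a safety gap $\Delta>\zeta\delta_f^2$. Any positive gap forces that action to be the unconstrained maximizer of the reward on its ball. The constraint then slows exploration but does not determine where in the ball the optimum lies. We ask what happens when it does.

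*How small must a feedback ball be before an active nonconvex constraint can be handled at the affine rate, and what happens on larger balls?*

**Prior Work on Nonlinear Safety:** SafeOpt (Sui et al., 2015) competes with a safely reachable optimum, at a kernel-dependent cost that can be exponential in $d$. With noisy function values, log barriers use $\tilde O(d^2/\varepsilon^7)$ samples to find an approximate KKT point of a nonconvex problem, and $\tilde O(d^2/\varepsilon^5)$ samples for a strongly convex one (Usmanova et al., 2022). With one constraint and stochastic gradients, Usmanova & Levy (2025) improve the exponents to $6$ and $2$. Hutchinson & Alizadeh (2024) obtain $O(d\sqrt T)$ regret for a strongly convex constraint from $d+1$ exact evaluations per round.

The closest geometric result is the convexity principle of Polyak (2001). A map with an $L$-Lipschitz derivative sends a ball to a convex set if the radius is below $\nu/(2L)$, where $\nu$ is the modulus of surjectivity of the derivative at the center. Our threshold $2$ comes from this phenomenon. Polyak's principle does not address noise, safe exploration, or balls beyond the critical radius.

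**Modeling Case Study - Drug Combinations:** Suppose that efficacy is linear in the doses and toxicity is an unknown smooth function near each approved regimen. The best regimen will typically lie at the toxicity limit. Our parameter $\rho$ measures how quickly toxicity can be lowered by changing the mixture at constant efficacy.

**Our contributions**

1. For $\rho>1$, we show that the problem reduces to safe walks along meridians of the feedback spheres. This gives regret $\tilde O(M^{2/(d+2)}T^{d/(d+2)})$.
2. For $\rho\ge2$, we show that the best meridian minimizes a smooth convex function that these walks can evaluate. This gives regret $\tilde O(d\sqrt{MT})$, with no lower-order term.
3. We prove matching lower bounds in both regimes and a linear lower bound for $\rho<1$. The single value $\rho=1$ remains open.

*Table 1. Guarantees for safe learning from noisy feedback.*

| Work | Constraint | May be active | Guarantee |
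|---|---|---|---|
| [LF], Theorem 3.4 | Affine | Yes | $\tilde O(d\sqrt{MT})$ regret |
| [LF], Corollary 5.4 | Smooth | No | $\tilde O(\sqrt T)$ regret |
| Usmanova et al. (2022) | Smooth | Yes | KKT point, $\tilde O(d^2/\varepsilon^7)$ values |
| Usmanova & Levy (2025) | Smooth | Yes | KKT point, $\tilde O(\varepsilon^{-6})$ gradients |
| **This paper**, $1<\rho<2$ | Smooth | Yes | $\tilde\Theta(M^{2/(d+2)}T^{d/(d+2)})$ regret |
| **This paper**, $\rho\ge2$ | Smooth | Yes | $\tilde\Theta(d\sqrt{MT})$ regret |

## 2. Problem Formulation

**Notation.** Norms are Euclidean, $\mathbb B$ is the closed unit ball, $P_v$ is the projection onto $v^\perp$, and $a_+=\max\{a,0\}$. We take $d\ge3$. For a failure probability $\delta\in(0,1)$, put $\Lambda=\log(6dT^2/\delta)$. The positive constants $C$ and $c$ may change between lines and depend only on the known parameters $\rho,s,S$ introduced below.

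**Reward Model.** The decision set is the union of $M$ known disjoint balls $\Gamma_i=\{x:\|x-x_i^s\|\le\delta_f\}$. Playing $x_t$ returns the reward $r_t=\mu^\top x_t+\eta_t^r$, where $\mu$ is unknown.

**Safety Constraints.** An action $x\in\Gamma_i$ is safe if $f_i(x)\le\tau$. The function $f_i$ is unknown, and its gradient is $\zeta$-Lipschitz on $\Gamma_i$. Playing $x_t\in\Gamma_i$ also returns $f_i(x_t)+\eta_t^c$. Define the *transversality* of ball $i$ by
$$\rho_i=\frac{\|P_\mu\nabla f_i(x_i^s)\|}{\zeta\delta_f}.$$
We measure lengths in units of $\delta_f$ and replace $f_i$ by $(f_i-\tau)/(\zeta\delta_f^2)$. From now on, $\delta_f=\zeta=1$ and $\tau=0$.

**Regret.** Let $x^*$ maximize the reward over all safe actions. The regret is $R_T=\sum_{t\le T}\mu^\top(x^*-x_t)$.

**Assumption 2.1** (Noise). Both noise terms are $1$-sub-Gaussian given the past and the current action.

**Assumption 2.2** (Boundedness). We have $\|\mu\|=1$, $|\mu^\top x_i^s|\le1$, and $\|\nabla f_i\|\le S$ on $\Gamma_i$, where $S\ge2$.

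**Assumption 2.3** (Known safe actions). For every $i$, $f_i(x_i^s)\le-s$, where $0<s\le1$.

**Assumption 2.4** (Transversality). Some optimal action lies in a ball $\Gamma_{i^*}$ with $\rho_{i^*}\ge\rho$.

The last assumption replaces the safety gap of [LF], and likewise concerns only the optimal ball. It is easy to meet in high dimension. If every $\|\nabla f_i(x_i^s)\|\ge3$, it holds with $\rho=2$ for all but an $Me^{-\Omega(d)}$ fraction of directions $\mu$.

Let $R_T^*$ be the infimum of the numbers $b$ with the following property. For every placement of the balls there is a policy that, on each instance satisfying the assumptions, has probability at least $0.9$ of playing only safe actions and achieving $R_T\le b$.

**Theorem 2.5** (Main result). *For each $\rho\ge0$ with $\rho\ne1$, there are $s_0,S_0>0$ depending only on $\rho$ such that, for $s\le s_0$, $S\ge S_0$ and $T\ge d^2M$,*
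$$R_T^*=\begin{cases}\Theta(T),&\rho<1,\\ \tilde\Theta\big(M^{2/(d+2)}T^{d/(d+2)}\big),&1<\rho<2,\\ \tilde\Theta\big(d\sqrt{MT}\big),&\rho\ge2.\end{cases}$$
*The upper bounds hold for all $s$ and $S$. The hidden constants depend only on $\rho,s,S$, except for a factor $C^d$ in the middle upper bound.*

Each round costs at most $4$, so repeating $x_1^s$ gives the first upper bound. The remaining claims follow from Theorems 3.6, 4.2 and 5.1.

## 3. Meridian-UCB

In Sections 3 and 4 we take $1<\rho\le2$, since any larger value can be replaced by $2$. Both algorithms have a slope parameter $\gamma\in(0,\rho-1)$ and an accuracy $h$. Put $\omega=(\rho-1-\gamma)/3$, and let $h_0\le\omega/S$ be a sufficiently small constant. If $h>h_0$, the algorithms simply repeat $x_1^s$, so we describe the case $h\le h_0$.

The guarantees hold on a concentration event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix A.1.

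**Pure Exploration.** Playing within distance $s/S$ of the known safe actions, the agent computes a unit vector $m$ estimating $\mu$ and estimates $\hat g_i$ of $\nabla f_i(x_i^s)$. It retains ball $i$ if $\|P_m\hat g_i\|\ge\rho-2\omega$, and gives it the axis $u_i=P_m\hat g_i/\|P_m\hat g_i\|$.

**Lemma 3.1.** *This phase is safe and takes at most $Cd^2\Lambda^3(M+h^{-2})$ rounds. On $\mathcal E$, we have $\|m-\mu\|\le h$, ball $i^*$ is retained, and every retained ball satisfies $u_i^\top\nabla f_i(x_i^s)\ge1+\gamma$.*

**Safety Construction.** Fix a retained ball, and write $f(z)=f_i(x_i^s+z)$ and $u=u_i$. For a unit vector $w\perp u$, the *meridian* in direction $w$ is
$$z(\theta,w)=w\sin\theta-u\cos\theta,\qquad 0\le\theta\le\pi/2.$$
It runs from the pole $-u$ to the equator. Put $\psi_w(\theta)=f(z(\theta,w))$ and
$$\Theta(w)=\max\{\theta\in[0,\pi/2]:\psi_w(\theta)\le0\},\qquad Z(w)=z(\Theta(w),w),\qquad \ell(w)=\sin\Theta(w).$$
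Extend these definitions to nonzero $w\perp u$ by normalizing $w$. Let $\ell_0=\sin(1/(2S))$.

**Lemma 3.2** (One crossing). *Suppose that $u^\top\nabla f(0)\ge1+\gamma$. Then:*

1. *$\psi_w(0)\le-1/2$ and $\ell(w)\ge\ell_0$.*
2. *$\psi_w(\theta)\le-\frac\gamma2(\Theta(w)-\theta)$ for $0\le\theta\le\Theta(w)$.*
3. *On $\{w\perp u:\|w\|>1/2\}$, the function $\ell$ is differentiable with $\|\nabla\ell\|\le C$, and both $\Theta$ and $\nabla\ell$ are locally $C$-Lipschitz.*

Thus the safe part of every meridian is an initial arc with a linear safety margin, although $f$ need not be convex. Appendix A.2 derives this from the monotonicity of $\psi_w(\theta)/\sin\theta$.

The procedure **Walk**$(w)$ starts at $\theta_0=0$. In stage $j=0,1,\dots$, it sets $b_j=(1-\gamma/(4S))^j$ and plays $z(\theta_j,w)$ for $\lceil2\Lambda/b_j^2\rceil$ rounds. With $\hat\psi_j$ the average safety observation, it then moves to
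$$\theta_{j+1}=\min\{\pi/2,\ \theta_j+(-\hat\psi_j-b_j)_+/S\}.$$
This is the Lipschitz expansion rule of Sui et al. (2015), restricted to one dimension as in Kirschner et al. (2019).

**Lemma 3.3.** *On $\mathcal E$, every action of Walk$(w)$ is safe, and the angle of its $t$-th action is within $C\sqrt{\Lambda/t}$ of $\Theta(w)$.*

**Acting Optimistically.** The agent keeps $K$ learners, each of which can be paused and resumed. A learner that has played $n$ rounds has the index
$$\text{(its average observed reward)}+(B+\sqrt{2\Lambda})/\sqrt n,\tag{1}$$
which is infinite for $n=0$. In each round, a learner of largest index plays, with ties broken in a fixed order. This way of combining learners follows Cutkosky et al. (2020).

> **Algorithm 1: Meridian-UCB**
> 1. Set $\gamma=(\rho-1)/2$ and $h=(M/T)^{1/(d+2)}$. Run pure exploration.
> 2. In each retained ball, choose a geodesic $h$-net of the equator with at most $(C/h)^{d-2}$ points.
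> 3. Create a learner Walk$(w)$ for each net point $w$.
> 4. Select learners by (1), with $B=C\sqrt\Lambda$.

### 3.1. Theoretical guarantees for Meridian-UCB

**Lemma 3.4** (Selection). *On $\mathcal E$, suppose that some learner has regret at most $n\varepsilon+B\sqrt n$ over its first $n$ rounds, for every $n$ it reaches. Then rule (1) has regret at most $T\varepsilon+C(B+\sqrt\Lambda)\sqrt{KT}$.*

**Lemma 3.5** (Discretization). *On $\mathcal E$, some net point $w$ of ball $i^*$ has an endpoint $Z(w)$ with instantaneous regret at most $Ch^2$.*

**Theorem 3.6** (Regret Bound). *If $\rho>1$, then with probability at least $1-\delta$, Meridian-UCB plays only safe actions and*
$$R_T\le C^d\Lambda^3M^{2/(d+2)}T^{d/(d+2)}.$$

See Appendices A.3–A.6 for the proofs. The exponent is that of a bandit with a Lipschitz gradient in $d-2$ variables (Liu et al., 2021). Passing to the sphere removes one variable, and walking to the safety limit removes another.

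## 4. Meridian-GD

For $\rho=2$, gradient descent can replace the net. Set $\gamma=1-\ell_0^2/4$ and $k=d-2$. In a retained ball, define
$$q(y)=\frac{\|m+y\|}{\ell(m+y)},\qquad y\in Y:=\{u,m\}^\perp\cong\mathbb R^k.$$
The endpoint $Z(m+y)$ has estimated reward $m^\top Z(m+y)=1/q(y)$. This is a radial reformulation in the sense of Renegar (2016).

Let $q^*=\min q$, and let $v=\max\{\mu^\top z:z\in\mathbb B,\ f(z)\le0\}$.

**Lemma 4.1** (Hidden convexity). *Suppose that the conclusions of Lemma 3.1 hold. There are constants $0<\alpha\le1\le A$ such that:*

1. *$q$ is convex, $\nabla q$ is $A$-Lipschitz, and $1\le q^*\le q(0)\le1/\ell_0$.*
2. *$\|\nabla q(y)\|^2\ge\alpha(q(y)-q^*)$ whenever $q(y)\le2/\ell_0$.*
3. *$v-\mu^\top Z(m+y)\le2(q(y)-q^*)+Ch^2$ for every $y$.*

Convexity is a version of Polyak's principle, which we prove directly in Appendix B.1. The quadratic dependence on $h$ in part 3 is the effect used by Rusmevichientong & Tsitsiklis (2010) for known strongly convex action sets.

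Convexity alone would not give the optimal dimension dependence. General convex bandits admit regret $\tilde O(d^{3/2}\sqrt T)$ (Fokkema et al., 2024), but not $\tilde O(d\sqrt T)$ (Rajaraman & Han, 2026). We also use the smoothness of $q$, through central differences in a random orthonormal basis (compare Kozak et al., 2023). The random basis reduces the Taylor error enough for us to tolerate the biased values that walks return.

> **Algorithm 2: Meridian-GD**
>
> Set $h^2=d\sqrt{M/T}$ and run pure exploration. Create one learner per retained ball, and select learners by (1) with $B=Cd\Lambda^2$. Each learner starts at $y_0=0$ and runs the following epochs $j=0,1,\dots$
> 1. Set $\varepsilon_j=\ell_0^{-1}(1-\alpha/(4A))^j$, $a_j=c_1\sqrt{\varepsilon_j/\Lambda}$ and $N_j=\lceil C_1k\Lambda/a_j^4\rceil$.
> 2. Draw a uniformly random orthonormal basis $v_1,\dots,v_k$ of $Y$.
> 3. For each $y=y_j\pm a_jv_l$, run Walk$(m+y)$ for $N_j$ rounds. If $\theta$ is its last angle, record $q_l^\pm=\|m+y\|/\max\{\ell_0,\sin\theta\}$.
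> 4. Set $G_j=\sum_l(q_l^+-q_l^-)v_l/(2a_j)$ and $y_{j+1}=y_j-G_j/A$.

Here $c_1$ is a sufficiently small constant and $C_1$ is a sufficiently large one. Each round takes $\mathrm{poly}(d,M)$ arithmetic operations.

**Theorem 4.2** (Regret Bound). *If $\rho\ge2$, then with probability at least $1-\delta$, Meridian-GD plays only safe actions and*
$$R_T\le C\Lambda^3d\sqrt{MT}.$$

Appendix B.2 contains the proof.

## 5. Lower Bounds

The following bounds hold even if the agent knows $\mu$ and the exact values $f_i(x_i^s)$.

**Theorem 5.1.** *For each $\rho\ge0$, there are $s_0,S_0,c>0$ depending only on $\rho$ such that, for $s\le s_0$ and $S\ge S_0$:*

- *(a) If $\rho<1$, then $R_T^*\ge cT$.*
- *(b) If $\rho<2$ and $T\ge M$, then $R_T^*\ge cM^{2/(d+2)}T^{d/(d+2)}$.*
- *(c) If $T\ge d^2M$, then $R_T^*\ge cd\sqrt{MT}$.*

The proofs are in Appendix C.

In (a), the gradient has room to vanish before reaching the sphere, so the best action can lie on a plateau exactly at the safety limit.

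In (b), the curvature of the constraint cancels the curvature of the sphere, as in the hard case of the trust-region problem (Moré & Sorensen, 1983). This creates a $(d-2)$-dimensional set of tied optima, near which we hide a bump in the manner of Kleinberg (2004). Since $c$ is independent of $d$, the regret stays linear for $2^dM$ rounds.

Part (c) extends the $d\sqrt T$ bound for smooth problems (Shamir, 2013) to all $M$ balls. In each ball, the agent must locate the maximizer before it can tell whether that ball is better than the others.

**Extensions: 1) Fixed Lipschitz Constant.** The proof of Theorem 4.2 works whenever $\rho>2-\ell_0^2/4$. For $S>9$, the proof of (b) works whenever $\rho\le2-72/(S-3)^2$. Hence, for a fixed large $S$, the second transition occurs at distance $\Theta(S^{-2})$ below $2$.

**2) Flat Feedback Sets.** If the balls are replaced by cubes $x_i^s+[-1,1]^d$, then (b) holds for every $\rho$ (Appendix C.3). The $\sqrt T$ regime therefore depends on the curvature of the feedback sets.

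## References

[LF] Anonymous. Stochastic linear bandits with unknown safety constraints and local feedback. Manuscript.

Amani, S., Alizadeh, M., and Thrampoulidis, C. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

Cutkosky, A., Das, A., and Purohit, M. Upper confidence bounds for combining stochastic bandits. Preprint, 2020.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J. Online Newton method for bandit convex optimisation. *COLT*, 2024.

Hutchinson, S. and Alizadeh, M. Safe online convex optimization with multi-point feedback. arXiv:2407.11471, 2024.

Kirschner, J., Mutný, M., Hiller, N., Ischebeck, R., and Krause, A. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*, 2019.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

Kozak, D., Molinari, C., Rosasco, L., Tenorio, L., and Villa, S. Zeroth-order optimization with orthogonal random directions. *Mathematical Programming*, 2023.

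Liu, Y., Wang, Y., and Singh, A. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.

Moradipari, A., Amani, S., Alizadeh, M., and Thrampoulidis, C. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 2021.

Moré, J. J. and Sorensen, D. C. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 1983.

Polyak, B. T. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis*, 2001.

Rajaraman, N. and Han, Y. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

Renegar, J. "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization*, 2016.

Rusmevichientong, P. and Tsitsiklis, J. N. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

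Sui, Y., Gotovos, A., Burdick, J., and Krause, A. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

Usmanova, I., As, Y., Kamgarpour, M., and Krause, A. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.

Usmanova, I. and Levy, K. Y. Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349, 2025.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds. Appendix D contains the finite-difference estimate used by both algorithms.

## A. Proofs of Section 3 - Meridian-UCB

### A.1. The event $\mathcal E$ and proof of Lemma 3.1

A *block* is a planned sequence of repetitions of one action, whose observations are averaged. Let $\mathcal E$ be the event that:

- In each completed block of length $n$, the relevant average noise has magnitude at most $\sqrt{2\Lambda/n}$.
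- The same bound holds for the first $n$ reward noises of each learner, for every $n$ it reaches.
- The conclusion of Lemma D.1 holds at every draw of a random basis for which its hypothesis holds.

Each round is assigned to its block and learner before its noise is drawn. The sub-Gaussian martingale bound therefore gives failure probability at most $2e^{-\Lambda}$ for each average. At most $T$ blocks, $T$ learners and $T$ bases are used. Hence
$$\Pr(\mathcal E^c)\le(2T+2T^2+2dT)e^{-\Lambda}\le\delta.$$

To estimate $\mu$, play each point $x_1^s\pm(s/S)e_l$ for $\lceil8d\Lambda S^2/(sh)^2\rceil$ rounds. Central differences estimate each coordinate within $h/(2\sqrt d)$. Normalizing the resulting vector gives $\|m-\mu\|\le h$.

To estimate $g_i=\nabla f_i(x_i^s)$, apply Lemma D.1 in $\mathbb R^d$ with radius $a=\min\{s/S,c\omega/\sqrt\Lambda\}$. Play each of its $2d$ points for $\lceil2d\Lambda/a^4\rceil$ rounds. The averages have error at most $a^2/\sqrt d$, so $\|\hat g_i-g_i\|\le\omega$. This takes at most $Cd^2\Lambda^3$ rounds per ball.

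All these points are safe by Assumptions 2.2 and 2.3. Since $\|P_m-P_\mu\|\le h\le\omega/S$, we have $\|P_m\hat g_{i^*}\|\ge\rho-2\omega$. Every retained ball satisfies $u_i^\top g_i\ge\rho-3\omega=1+\gamma$. ∎

### A.2. Proof of Lemma 3.2

**Part 1.** Put $g=\nabla f(0)$. Smoothness gives $f(-u)\le f(0)-g^\top u+1/2\le-1/2$. Since $\psi_w$ is $S$-Lipschitz, $\Theta(w)\ge1/(2S)$.

**Part 2.** Fix a unit $w\perp u$ and $\theta\in[0,\pi/2]$. Write $z=z(\theta,w)$ and $z'=w\cos\theta+u\sin\theta$. These vectors are orthonormal, and $u=z'\sin\theta-z\cos\theta$.

The curve $e(t)=\nabla f(tz)-g$ starts at zero and satisfies $\|\dot e\|\le1$ almost everywhere. We have
$$\psi_w(\theta)=f(0)+g^\top z+\int_0^1(1-t)\,\dot e(t)^\top z\,dt,\qquad \psi_w'(\theta)=g^\top z'+\int_0^1\dot e(t)^\top z'\,dt.$$
Therefore
$$\psi_w'\sin\theta-\psi_w\cos\theta=g^\top u-f(0)\cos\theta+\int_0^1\dot e(t)^\top\big(z'\sin\theta-(1-t)z\cos\theta\big)\,dt\ \ge\ \gamma,\tag{2}$$
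because $f(0)\le0$ and the vector in parentheses has norm at most $1$.

Thus $(\psi_w/\sin\theta)'\ge\gamma/\sin^2\theta$. Integrate from $\theta>0$ to $\Theta=\Theta(w)$ and use $\psi_w(\Theta)\le0$ to obtain
$$\psi_w(\theta)\le-\gamma\sin\theta\,(\cot\theta-\cot\Theta)=-\gamma\frac{\sin(\Theta-\theta)}{\sin\Theta}\le-\frac\gamma2(\Theta-\theta).$$
Continuity covers $\theta=0$.

**Part 3.** Define $F(\theta,w)=f(z(\theta,w/\|w\|))$ for all real $\theta$ and $\|w\|>1/2$. The inner map has first and second derivatives bounded in operator norm by absolute constants. Hence $\nabla F$ is bounded by $C$ and is locally $C$-Lipschitz.

Fix $w_0$. If $F(\pi/2,w_0)<0$, then $\Theta=\pi/2$ near $w_0$ and there is nothing to prove.

Otherwise $F(\Theta(w_0),w_0)=0$, and (2) gives $\partial_\theta F\ge\gamma$ there. The implicit function theorem provides a nearby root $\vartheta(w)$ with $\nabla\vartheta=-\nabla_wF/\partial_\theta F$. On a neighborhood where $\partial_\theta F\ge\gamma/2$, this gradient is bounded by $C$ and is $C$-Lipschitz.

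Near $w_0$ we have $\Theta=\min\{\vartheta,\pi/2\}$. When $\vartheta\le\pi/2$, this follows from part 2. When $\vartheta>\pi/2$, local monotonicity gives $F(\pi/2,w)<0$. Finally, $t\mapsto\sin(\min\{t,\pi/2\})$ has a bounded $1$-Lipschitz derivative. Composing it with $\vartheta$ proves the claims about $\ell$. ∎

### A.3. Proof of Lemma 3.3

Suppose that $\psi_w(\theta_j)\le0$, as holds for $j=0$. On $\mathcal E$, we have $|\hat\psi_j-\psi_w(\theta_j)|\le b_j$. The next step therefore has length at most $-\psi_w(\theta_j)/S$, so its endpoint is safe. In particular, $D_j:=\Theta(w)-\theta_j\ge0$ for all $j$.

If the step is clipped at $\pi/2$, then $D_{j+1}=0$. Otherwise Lemma 3.2 gives
$$D_{j+1}\le\Big(1-\frac\gamma{2S}\Big)D_j+\frac{2b_j}S.$$
By induction, $D_j\le8b_j/\gamma$. The stage lengths grow geometrically, so a round $t$ in stage $j$ satisfies $t\le C\Lambda/b_j^2$. Thus $D_j\le C\sqrt{\Lambda/t}$. ∎

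### A.4. Proof of Lemma 3.4

The index of the distinguished learner is always at least $\mu^\top x^*-\varepsilon$. Consider the last round in which a given learner is selected, and let $n$ be its number of earlier plays. Its index is then at least $\mu^\top x^*-\varepsilon$. Its regret over those $n$ plays is therefore at most $n\varepsilon+(B+2\sqrt{2\Lambda})\sqrt n$, and its last play adds at most $4$.

At most $\min\{K,T\}\le\sqrt{KT}$ learners are used. Sum over them and apply Cauchy–Schwarz. ∎

### A.5. Proof of Lemma 3.5

Work in the centered coordinates of ball $i^*$, with optimal action $z^*$ and value $v=\mu^\top z^*$. Since $(s/S)\mu$ is safe, $v\ge s/S$. We also have $|\mu^\top u|\le h$ and $u^\top\nabla f\ge\gamma$ on $\mathbb B$. For unit $w\perp u$, put
$$V(w)=\mu^\top Z(w)=\ell(w)\,\mu^\top w-(\mu^\top u)\cos\Theta(w).\tag{3}$$

**Step 1: $\max V\ge v-Ch^2$.** Let $u_0=P_\mu u$. For small $h_0$, we have $u_0^\top\nabla f\ge\gamma-Sh\ge0$ on $\mathbb B$. Slide $z^*$ in direction $-u_0$ as far as the ball allows. This preserves safety and reward. We may thus assume that $\|z^*\|=1$ and $u_0^\top z^*\le0$, which implies $u^\top z^*\le h$.

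If $u^\top z^*>0$, replace $z^*$ by $z^*-2(u^\top z^*)u$. This preserves safety and loses at most $2h^2$ in reward. We obtain a safe point $z(\theta,w)$ with $\theta\le\Theta(w)$ and reward at least $v-2h^2$.

For small $h_0$, this forces $\mu^\top w\ge s/(2S)$. The derivative of the reward along this meridian is at least $(\mu^\top w)\cos\theta-h$. It is always at least $-h$, and it is nonnegative outside an interval of length $Ch$. Continuing to $Z(w)$ therefore loses at most $Ch^2$.

**Step 2: passing to the net.** Consider a unit-speed great circle of the equator through a maximizer $w^*$ of $V$. By Lemma 3.2, the first term in (3) has a $C$-Lipschitz derivative along this circle, and the second term is $Ch$-Lipschitz. Maximality bounds the derivative of the first term at $w^*$ by $Ch$ in magnitude. Thus $V(w)\ge V(w^*)-Ch^2$ within geodesic distance $h$ of $w^*$. ∎

### A.6. Proof of Theorem 3.6

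If $h>h_0$, then $R_T\le4T\le CTh^2$.

Otherwise, safety follows from Lemmas 3.1 and 3.3. By Lemmas 3.3 and 3.5, one learner satisfies the hypothesis of Lemma 3.4 with $\varepsilon=Ch^2$ and $B=C\sqrt\Lambda$. There are $K\le M(C/h)^{d-2}$ learners.

Since $M=Th^{d+2}$, we have $\sqrt{KT}\le C^dTh^2$ and $M+h^{-2}\le2Th^2$. Adding the cost of pure exploration gives $R_T\le C^d\Lambda^3Th^2$, which is the claim. ∎

## B. Proofs of Section 4 - Meridian-GD

### B.1. Proof of Lemma 4.1

Put $\beta=\gamma/\sqrt{1-\ell_0^2}$, which exceeds $1$. Define
$$\tilde f(z)=f(z)+\frac\beta2(\|z\|^2-1),\qquad \mathcal C=\{z\in\mathbb B:\tilde f(z)\le0\}.$$
On $\mathbb B$, the function $\tilde f$ is $(\beta-1)$-strongly convex and $(S+\beta)$-Lipschitz. It is at most $f$, with equality on the sphere. Thus $\mathcal C$ is convex and contains every safe point.

**The projection of $\mathcal C$.** We claim that
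$$P_u\mathcal C=\mathcal K:=\{tw:\ w\perp u,\ \|w\|=1,\ 0\le t\le\ell(w)\}.$$
Every point of $\mathcal K$ is the projection of a safe point on a meridian, so $\mathcal K\subseteq P_u\mathcal C$.

Conversely, let $z\in\mathcal C$. If $\|P_uz\|\le\ell_0$, then $P_uz\in\mathcal K$ by Lemma 3.2. Otherwise, along the chord of $\mathbb B$ through $z$ parallel to $u$,
$$u^\top\nabla\tilde f\ge\gamma-\beta\sqrt{1-\ell_0^2}=0.$$
The end of that chord in direction $-u$ therefore satisfies $f=\tilde f\le0$. It is a safe point on a meridian, so $P_uz\in\mathcal K$.

**Part 1.** The function $w\mapsto\|w\|/\ell(w)$ is the gauge of the convex set $\mathcal K$. Hence $q$ is convex. The gradient of this gauge is homogeneous of degree zero, and by Lemma 3.2 it is locally $C$-Lipschitz near the unit sphere. It is therefore locally $C$-Lipschitz on $\{\|w\|\ge1\}$, which contains the convex set $m+Y$. This gives the constant $A$.

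The bound $q(y)\ge\|m+y\|\ge1$ shows that a minimizer $y^*$ exists and that $q^*\ge1$. Finally, $q(0)\le1/\ell_0$.

**Quadratic growth.** Let $z,z'\in\mathcal C$ be at distance $D$. Their midpoint has norm at most $1-D^2/8$, and $\tilde f$ is at most $-(\beta-1)D^2/8$ there. So $\mathcal C$ contains the ball of radius $cD^2$ about the midpoint. Consequently, if $z_\nu$ maximizes $\nu^\top z$ over $\mathcal C$ for a unit vector $\nu$, then
$$\operatorname{gap}_\nu(z):=\nu^\top(z_\nu-z)\ge c\|z_\nu-z\|^2\qquad(z\in\mathcal C).\tag{4}$$

Since $m\perp u$, the maximum of $m^\top z$ over $\mathcal C$ equals its maximum over $\mathcal K$, which is $1/q^*$. We may take $z_m=Z(m+y^*)$. Then
$$\operatorname{gap}_m(Z(m+y))=1/q^*-1/q(y)\le q(y)-q^*.\tag{5}$$

**Part 2.** We have $m+y=q(y)P_uZ(m+y)$. If $q(y)\le2/\ell_0$, then (4) and (5) give
$$\|y-y^*\|\le q(y)\,\|Z(m+y)-z_m\|+(q(y)-q^*)\le C\sqrt{q(y)-q^*}.$$
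Combine this with the convexity bound $q(y)-q^*\le\|\nabla q(y)\|\,\|y-y^*\|$.

**Part 3.** For $z\in\mathcal C$, inequality (4) gives
$$\operatorname{gap}_\mu(z)\le m^\top(z_\mu-z)+h\|z_\mu-z\|\le\operatorname{gap}_m(z)+Ch\sqrt{\operatorname{gap}_\mu(z)}.$$
Hence $\operatorname{gap}_\mu(z)\le2\operatorname{gap}_m(z)+Ch^2$. Since $\mathcal C$ contains all safe points, $v-\mu^\top z\le\operatorname{gap}_\mu(z)$. Now apply (5). ∎

### B.2. Proof of Theorem 4.2

If $h>h_0$, then $R_T\le CTh^2=Cd\sqrt{MT}$. Otherwise, work on $\mathcal E$. All actions are safe by Lemmas 3.1 and 3.3.

**Convergence.** We show by induction that $q(y_j)-q^*\le\varepsilon_j$. This holds for $j=0$. If it holds for $j$, then $\|m+y_j\|\le q(y_j)\le2/\ell_0$.

Choose $c_1$ small enough that $a_j\le1$. By Lemma 3.3, each recorded value $q_l^\pm$ has error at most $C\sqrt{\Lambda/N_j}$. For large $C_1$, this is at most $a_j^2/\sqrt k$. For small $c_1$, Lemma D.1 then gives
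$$\|G_j-\nabla q(y_j)\|^2\le Ca_j^2\Lambda\le\alpha\varepsilon_j/2.$$
By smoothness and Lemma 4.1,
$$\begin{aligned}q(y_{j+1})-q^*&\le q(y_j)-q^*-\frac{\|\nabla q(y_j)\|^2}{2A}+\frac{\|G_j-\nabla q(y_j)\|^2}{2A}\\&\le\Big(1-\frac\alpha{2A}\Big)\varepsilon_j+\frac{\alpha\varepsilon_j}{4A}=\varepsilon_{j+1}.\end{aligned}$$

**Regret in ball $i^*$.** Smoothness implies $\|\nabla q(y_j)\|^2\le2A\varepsilon_j$. Every probe in epoch $j$ therefore satisfies $q(y_j\pm a_jv_l)-q^*\le C\varepsilon_j$.

By Lemmas 3.3 and 4.1, the $t$-th action of a walk in that epoch has regret at most
$$C\big(h^2+\varepsilon_j+\sqrt{\Lambda/t}\big)\le Ch^2+C\sqrt{k\Lambda^3/t}.$$
The last step uses $t\le N_j\le Ck\Lambda^3/\varepsilon_j^2$.

The lengths $N_j$ grow geometrically, so the learner starts at most $J=Ck\Lambda$ walks within the horizon. By Cauchy–Schwarz, its regret over its first $n$ rounds is at most
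$$Cnh^2+C\sqrt{k\Lambda^3}\sqrt{Jn}\le Cnh^2+Cd\Lambda^2\sqrt n.$$

**Total regret.** Apply Lemma 3.4 with $K\le M$ and add the cost of pure exploration:
$$R_T\le Cd^2\Lambda^3(M+h^{-2})+CTh^2+Cd\Lambda^2\sqrt{MT}.$$
Here $Th^2=d\sqrt{MT}$, $d^2M=Th^4$ and $d^2/h^2=Th^2/M$. The claim follows. ∎

## C. Proofs of Section 5 - Lower Bounds

Take $x_i^s=3ie_2$, $\mu=e_1$, and independent standard Gaussian noise. In each ball, use centered coordinates $z=(z_1,z_2,\bar z)$, where $\bar z\in\mathbb R^k$ and $k=d-2$. The mean reward is $z_1$.

Call a policy *$\varepsilon$-good* if, on every admissible instance, it is safe and has $R_T<\varepsilon T$ with probability at least $0.9$. If no policy is $\varepsilon$-good, then $R_T^*\ge\varepsilon T$.

We use the bump
$$\phi_{p,r}(z)=\frac{r^2}8\Big(1-\frac{\|z-p\|^2}{r^2}\Big)_+^2.$$
It has height $r^2/8$ and vanishes outside the ball of radius $r$ about $p$. Its gradient is continuous and its Hessian eigenvalues lie in $[-1/2,1]$, so it is $1$-smooth.

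### C.1. A testing lemma

**Lemma C.1.** *Suppose that two admissible instances have constraints that differ only on a set $U$, and there by at most $H$. Suppose that their optimal values are at most $v$ and at least $v+\varepsilon$, respectively. On the first instance, the number $N_U$ of actions that an $\varepsilon$-good policy plays in $U$ satisfies*
$$\Pr\big(N_U>1/(25H^2)\big)\ge0.7.$$
*In particular, $\mathbb EN_U\ge1/(36H^2)$.*

*Proof.* Put $n_0=1/(25H^2)$. Stop the interaction just before the number of plays in $U$ would exceed $n_0$. By the chain rule, the two stopped laws have KL divergence at most $n_0H^2/2=1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $F$ be the event that the interaction is never stopped and no action has mean reward above $v$. On the second instance, $F$ implies $R_T\ge\varepsilon T$, so it has probability at most $0.1$. Its probability on the first instance is therefore at most $0.2$.

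On the first instance, every action with mean reward above $v$ is unsafe. Hence $\Pr(N_U\le n_0)\le0.2+0.1$. ∎

### C.2. Proof of Theorem 5.1(a)

Choose $b\in(\rho,1)$ and put $\lambda=(1-b)/4$. The function
$$Q(z)=b(1-z_1)z_2-\lambda(1-z_1)^2$$
is a quadratic form in $z-e_1$. It satisfies $Q(0)=-\lambda$, $\partial_2Q(0)=b$ and $\|\nabla^2Q\|\le1-2\lambda$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $0<\sigma\le1$, put
$$f^1(z)=Q(z)\,\chi(\sigma\log\|z-e_1\|),\qquad f^1(e_1)=0.$$
The first two derivatives of the cutoff are $O(\sigma/\|z-e_1\|)$ and $O(\sigma/\|z-e_1\|^2)$. Thus $\|\nabla^2f^1\|\le1-2\lambda+O(\sigma)$, which is at most $1$ for a small $\sigma$ depending only on $\rho$.

The function $f^1$ equals $Q$ near the origin and vanishes within distance $r=e^{-2/\sigma}$ of $e_1$. Its optimal value is $1$.

Now let $f^0=f^1+Hz_1$ with $H=1/(10\sqrt T)$. Any $z\in\mathbb B$ with $z_1>1-r^2/2$ lies within distance $r$ of $e_1$, so it is unsafe for $f^0$.

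Form two instances by using $f^0$ in every ball or $f^1$ in every ball. Both are admissible for $s\le\lambda$ and $S\ge3$. With $\varepsilon=r^2/2$, Lemma C.1 would require more than $4T$ plays. So no policy is $\varepsilon$-good. ∎

### C.3. Proof of Theorem 5.1(b)

Choose $b\in(0,1)$ with $2b^2\ge\rho$. Put $v=\frac12\sqrt{1-b^2}$ and $\kappa=3/v$. In the base instance, every ball has the constraint
$$f^0(z)=\kappa(z_1-v)+b(z_2+b)_+^2+\frac b2(1-\|z\|^2).$$
Each coordinate of $\nabla f^0$ is a $b$-Lipschitz function of the corresponding coordinate of $z$, so $f^0$ is $b$-smooth. Also $f^0(0)\le-1$ and $\partial_2f^0(0)=2b^2$. The last two terms are nonnegative on $\mathbb B$, so the optimal value is at most $v$.

Set
$$r=\frac v2\Big(\frac MT\Big)^{1/(d+2)},\qquad H=\frac{(1-b)r^2}8,\qquad\varepsilon=\frac H\kappa.$$
We have $f^0=H$ on the set $\{\|z\|=1,\ z_1=v+\varepsilon,\ z_2\le-b\}$. Since $(v+\varepsilon)^2+v^2\le1-b^2$, this set contains a point above each $\bar z$ with $\|\bar z\|\le v$. By a volume bound, it contains at least $(v/(2r))^k$ points with pairwise distances greater than $2r$.

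For each such point $p$ and each ball $i$, form an alternative instance by subtracting $(1-b)\phi_{p,r}$ in ball $i$. The new constraint is $1$-smooth and is unchanged near the center. It makes $p$ safe, so the optimal value is at least $v+\varepsilon$. All these instances are admissible for $S\ge\kappa+3$.

The supports of the bumps are disjoint. If an $\varepsilon$-good policy existed, summing Lemma C.1 over the alternatives would give
$$T\ge\frac{M(v/(2r))^k}{36H^2}\ge\frac{M(v/(2r))^k}{r^4}=(2/v)^4\,T,$$
which is false. Hence $R_T^*\ge\varepsilon T$, as claimed. ∎

For cubes, take $v=1/2$, $\kappa=2\rho+2$ and $f^0(z)=\kappa(z_1-v)+\rho(z_2+1)$. Subtract the bumps $\phi_{p,r}$, so that $H=r^2/8$, with centers on $\{z_1=v+\varepsilon,\ z_2=-1\}$. The same count applies for every $\rho$.

### C.4. Proof of Theorem 5.1(c)

**The instances.** Let $c_0>0$ be sufficiently small in terms of $\rho$. Put
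$$\kappa=2\rho+1,\qquad r^4=\frac{c_0k^2M}T\le c_0,\qquad H=\frac{r^2}{200},\qquad\varepsilon=\frac H{20\kappa},\qquad v=\frac35+\frac{r^2}{10}.$$
For $\xi\in\mathbb R^k$, define $n_\xi=(3/5,-4/5,\xi)$ and
$$f_\xi(z)=\kappa\big(5(z_1-3/5)+1-n_\xi^\top z\big).$$
We use parameters in the shell $\Sigma=\{\xi:r^2-H/\kappa\le\|\xi\|^2\le r^2\}$. These affine constraints satisfy $f_\xi(0)=-2\kappa$, $\partial_2f_\xi\ge\rho$ and $\|\nabla f_\xi\|\le5\kappa$. For $z\in\mathbb B$,
$$f_\xi(z)/\kappa\ge5(z_1-3/5)+\tfrac12\|z-n_\xi\|^2-\tfrac12\|\xi\|^2,\tag{6}$$
with equality on the sphere. The optimal value is therefore at most $v$. It is at least $3/5$, because $(3/5,-4/5,0)$ is safe.

Let $p_\xi$ be the point of the sphere with $z_1=v+\varepsilon$, $\bar z=\xi$ and $z_2<0$. Then $\|p_\xi-n_\xi\|=O(r^2)$. For $\xi\in\Sigma$ and small $c_0$, equality in (6) gives
$$f_\xi(p_\xi)\le H/2+H/4+O(\kappa r^4)\le H.$$
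The bump $\phi_{p_\xi,r/5}$ has height $H$, so subtracting it raises the optimal value to at least $v+\varepsilon$. The resulting constraint is admissible for $S\ge5\kappa+1$.

**A good policy must often play near the hidden point.** Let $\pi_0=\mathcal N(0,(r^2/k)I)$. The probability $\pi_0(\Sigma)$ does not depend on $r$, is positive for each $k$, and tends to $1/2$ as $k\to\infty$. Hence $\pi_0(\Sigma)\ge p_0>0$, where $p_0$ depends only on $\rho$.

Draw $\xi_1,\dots,\xi_M$ independently from $\pi_0$ conditioned on $\Sigma$, and give ball $i$ the constraint $f_{\xi_i}$. Suppose that the policy is $\varepsilon$-good. Let $\bar z_t$ be the last $k$ centered coordinates of its $t$-th action, and put
$$W_i=\sum_{t:\,x_t\in\Gamma_i}\big(r^2+\|\bar z_t\|^2\big).$$

By (6), a safe action in ball $i$ satisfies $\|\bar z-\xi_i\|^2\le r^2+10(3/5-z_1)$. Also, $3/5-z_1$ is at most its instantaneous regret, and $\|\bar z\|^2\le2\|\bar z-\xi_i\|^2+2r^2$. Whenever the policy is safe and $R_T<\varepsilon T$, it follows that $\sum_iW_i\le7r^2T$.

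On that event, at least $0.9M$ indices satisfy $W_i\le70r^2T/M$. So there is a fixed $i$ for which $F=\{W_i\le70r^2T/M\}$ has probability at least $0.8$.

Let $N$ count the rounds in ball $i$ with $\|\bar z_t-\xi_i\|\le r/5$. Apply Lemma C.1 conditionally on all the parameters, with the bump placed in ball $i$. It shows that $N>1600/r^4$ with probability at least $0.7$. Therefore
$$\mathbb E[N\mathbf 1_F]\ge800/r^4.$$
Write $\mathbb E'$ for the expectation when $\xi_i$ is instead drawn from the unconditioned law $\pi_0$. Then
$$\mathbb E'[N\mathbf 1_F]\ge800p_0/r^4.\tag{7}$$

**The policy cannot locate that point.** Under this second law, the posterior of $\xi_i$ given the whole transcript is Gaussian with precision matrix
$$\frac k{r^2}I+\kappa^2\sum_{t:\,x_t\in\Gamma_i}\bar z_t\bar z_t^\top.$$
On $F$, its trace is at most $(1+70\kappa^2c_0)k^2/r^2\le2k^2/r^2$. By the arithmetic–geometric mean inequality, the posterior density is at most $(k/(\pi r^2))^{k/2}$.

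A ball of radius $r/5$ in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}(r/5)^k$. Its posterior probability is thus at most $(2e/25)^{k/2}\le2^{-k}$.

The event $F$ and all the points $\bar z_t$ are determined by the transcript. On $F$, at most $70T/M$ rounds are played in ball $i$. Hence
$$\mathbb E'[N\mathbf 1_F]\le\frac{70T}M2^{-k}=\frac{70c_0k^22^{-k}}{r^4}\le\frac{80c_0}{r^4}.$$
For $c_0\le p_0$, this contradicts (7). Thus $R_T^*\ge\varepsilon T=ck\sqrt{MT}$, and $k\ge d/3$. ∎

## D. A Helpful Lemma

**Lemma D.1** (Differences in a random basis). *Let $q$ have an $A$-Lipschitz gradient on the ball of radius $a$ about $y\in\mathbb R^n$, where $A\ge1$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal basis. With probability at least $1-2ne^{-\Lambda}$, all numbers $q_l^\pm$ satisfying $|q_l^\pm-q(y\pm av_l)|\le a^2/\sqrt n$ also satisfy*
$$\Big\|\sum_l\frac{q_l^+-q_l^-}{2a}\,v_l-\nabla q(y)\Big\|\le C_0Aa\sqrt\Lambda,$$
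*where $C_0$ is an absolute constant.*

*Proof.* The function
$$E(v)=\frac{q(y+av)-q(y-av)}{2a}-\nabla q(y)^\top v$$
is odd and $Aa$-Lipschitz on the unit ball.

Concentration on the sphere states that a mean-zero $L$-Lipschitz function of a uniform unit vector exceeds $t$ in magnitude with probability at most $2\exp(-c'nt^2/L^2)$, for an absolute $c'>0$ (Vershynin, 2018, Theorem 5.1.4). By a union bound, with the stated probability, $|E(v_l)|\le Aa\sqrt{\Lambda/(c'n)}$ for all $l$.

The errors in $q_l^\pm$ add at most $a/\sqrt n$ to each coordinate in this basis. Summing the squares of the coordinates proves the bound. ∎
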